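\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem*{Condition}{Condition}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\MVD}{\mathrm{MVD}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\title{The kernel variance controls the kernel mean:\\
sharp dimension-free bounds for the maximum variance discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which differences between two distributions the maximum variance discrepancy measures. Suppose that the kernel $k$ is the square of a kernel, as the Gaussian, Laplace, Mat\'ern and inverse multiquadric kernels on a Hilbert space are. Then, apart from a degeneracy of rank two, the discrepancy is equivalent to the sum of the maximum mean discrepancies for $k$ and $k^2$. The constant is an explicit function of a Gram spectrum, does not otherwise depend on the sample space, and is optimal up to an absolute factor. In the same way, a single kernel cumulant of any degree controls all kernel moments up to that degree. For translation-invariant kernels with a spectral density, square or not, we prove that the covariance operator identifies densities if and only if the sumset of the spectral support is dense.
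\end{abstract}

\section{Introduction}

Given independent samples $X_1,\dots,X_n$ from $P$ and $Y_1,\dots,Y_m$ from $Q$, the two-sample problem asks for a test of $H_0:P=Q$ against $H_1:P\neq Q$. A kernel test estimates a discrepancy between $P$ and $Q$, so its power depends on how large that discrepancy is under $H_1$. For the maximum mean discrepancy (MMD) of \cite{Gretton}, which is the norm of a linear function of $P-Q$, this is well understood. For instance, the MMD of a translation-invariant kernel on $\R^d$ is a metric if and only if the spectral measure has full support \cite{Sriperumbudur}.

In \cite{Makigusa}, the mean embedding is replaced by the covariance operator $\Sigma_k(P)$ of $k(\cdot,X)$, with the aim of finding differences that the MMD misses. This gives the maximum variance discrepancy (MVD)
\[
\MVD_k(P,Q)=\norm{\Sigma_k(P)-\Sigma_k(Q)}_{H(k)^{\otimes2}} .
\]
That paper derives the limit laws of the empirical MVD. It does not show that the MVD is positive under $H_1$, a gap pointed out in \cite{Bonnier}, and it leaves open which differences are gained and which are lost. A loss is to be expected, since a covariance does not change when the feature vector is shifted. With the linear kernel, the MVD ignores the means altogether.

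The earlier results that we know of are qualitative. In \cite{Zhang}, the map $P\mapsto\Sigma_k(P)$ is shown to be injective for $c_0$-universal kernels on locally compact spaces, among distributions that charge three disjoint sets. In \cite{Bonnier}, kernel cumulants of all degrees are introduced and shown to determine the distribution jointly. The uncentered covariance operator, used in \cite{Bach,Santoro}, is the mean embedding of the kernel $k^2$ and falls under the theory of the MMD. The difficulty with the MVD lies in the centering, which makes it quadratic in $P$.

We show that for the standard kernels the centering loses nothing. If $k$ is the square of a kernel and $k(x,x)\le1$, then on any sample space
\begin{equation}\label{eq:intro}
\frac{\theta(P)}{12}\,(\MMD_k+\MMD_{k^2})\ \le\ \MVD_k\ \le\ 2\,(\MMD_k+\MMD_{k^2})
\end{equation}
for all $P$ and $Q$. Here $\theta(P)$ is an explicit spectral quantity. For the Gaussian kernel it is positive as soon as $P$ has three support points. We obtain (\ref{eq:intro}) from a scale-invariant inequality that is optimal up to an absolute factor. We then extend it to every degree: the $r$th kernel cumulant alone is equivalent to the mean embeddings of $k,\dots,k^r$ together. For translation-invariant kernels that need not be squares, we prove the counterpart for the MVD of the criterion in \cite{Sriperumbudur}.

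The proofs rest on one observation. When $k$ is a square, the mean embedding is a positive operator $A$, and $\Sigma_k(P)$ is a fully symmetric tensor of order four minus $A\otimes A$. Antisymmetrizing removes the first term and leaves the $2\times2$ minors of $A$. These minors determine $A$ up to sign if its rank is at least three. This last fact is the classical algebraic step in the Beez--Killing rigidity theorem for hypersurfaces (see Chapter VII of \cite{KN}). We prove quantitative forms of it that do not depend on the dimension.

Section \ref{sec:setting} fixes the notation. Section \ref{sec:variance} compares the MVD with the MMD, Section \ref{sec:cumulant} treats higher cumulants, and Section \ref{sec:invariant} treats translation-invariant kernels. Section \ref{sec:test} identifies the alternatives that the MVD test detects. Section \ref{sec:conclusion} concludes, and Section \ref{sec:proofs} contains the proofs.

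\section{Maximum variance discrepancy and square kernels}\label{sec:setting}

Let $\mathcal X$ be a measurable space. A kernel is a bounded, measurable, real, positive definite function on $\mathcal X\times\mathcal X$ whose reproducing kernel Hilbert space is separable. We normalize $k$ so that $k(x,x)\le1$ and denote its space by $H(k)$. Tensors and operators carry the Hilbert--Schmidt norm unless stated otherwise. Put
\[
\mu_k(P)=\Ex_{X\sim P}[k(\cdot,X)],\qquad
\Sigma_k(P)=\Ex_{X\sim P}[k(\cdot,X)^{\otimes2}]-\mu_k(P)^{\otimes2},
\]
and $\MMD_k(P,Q)=\norm{\mu_k(P)-\mu_k(Q)}$. We write $k^j$ for the pointwise power, so that
\[
\MMD_{k^j}(P,Q)=\norm{\int k(\cdot,x)^{\otimes j}\,d(P-Q)(x)} .
\]
The arguments $(P,Q)$ are omitted when they are clear.

\begin{Condition}
There is a kernel $\ell$ such that $k(x,y)=\ell(x,y)^2$ for all $x,y\in\mathcal X$.
\end{Condition}

On a separable Hilbert space, the Condition holds for the Gaussian kernel
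\begin{equation}\label{eq:gauss}
k(x,y)=\exp(-\sigma\norm{x-y}^2),\qquad\sigma>0,
\end{equation}
for $\exp(-\sigma\norm{x-y}^\beta)$ with $0<\beta<2$, and for $(1+\sigma\norm{x-y}^2)^{-\beta}$ with $\beta>0$. In each case $\ell$ belongs to the same family. It also holds for the Mat\'ern kernels. Indeed, they are mixtures of (\ref{eq:gauss}) over an inverse gamma law of $\sigma$, and that law is infinitely divisible \cite{Grosswald}. The Condition does not require $k$ to be characteristic.

Under the Condition, let $a_1(P)\ge a_2(P)\ge\cdots\ge0$ be the eigenvalues of the positive operator
\[
A_P=\Ex_{X\sim P}[\ell(\cdot,X)^{\otimes2}]
\]
on $H(\ell)$, continued by zeros if necessary. For an empirical distribution they are the eigenvalues of the Gram matrix $(\ell(X_i,X_j)/n)_{i,j}$. They satisfy $\sum_ia_i(P)^2=\norm{\mu_k(P)}^2\le1$. Define
\begin{equation}\label{eq:theta}
\theta(P)=\Bigg(\sum_{2\le i<j}a_i(P)^2a_j(P)^2\Bigg)^{1/2},\qquad
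\gamma(P)=\frac{\theta(P)}{\sum_ia_i(P)^2},
\end{equation}
with $0/0=0$. Then $0\le\theta(P)\le\gamma(P)\le1/\sqrt2$, and $\theta(P)>0$ exactly when $A_P$ has rank at least three.

Suppose that $\mathcal X$ is a separable metric space and that $\ell$ is continuous and strictly positive definite, as in the examples above. The closed range of $A_P$ is then spanned by the linearly independent vectors $\ell(\cdot,x)$ with $x$ in the support of $P$. Hence $a_j(P)>0$ if and only if $P$ has at least $j$ support points.

\section{Comparison with mean embeddings}

\subsection{The variance}\label{sec:variance}

\begin{Thm}\label{thm:main}
Assume the Condition. Let $P$ and $Q$ be any distributions, and put $M=(P+Q)/2$. Then
\begin{equation}\label{eq:main1}
\MVD_k(P,Q)\ \ge\ \frac{2}{\sqrt3}\,\gamma(M)\norm{\mu_k(M)}\MMD_k(P,Q).
\end{equation}
Moreover, with $R=\MMD_{k^2}(P,Q)+2\norm{\mu_k(M)}\MMD_k(P,Q)$,
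\begin{equation}\label{eq:main2}
\frac{\gamma(M)}{5}\,R\ \le\ \MVD_k(P,Q)\ \le\ R .
\end{equation}
\end{Thm}

Replacing $k$ by $ck$ multiplies every member of (\ref{eq:main1}) and (\ref{eq:main2}) by $c^2$, so the normalization of $k$ plays no role here. The constant can also be made independent of $Q$.

\begin{Cor}\label{cor:uniform}
Under the Condition, (\ref{eq:intro}) holds for all $P$ and $Q$. In particular, if $A_P$ has rank at least three, then $\MVD_k(P,Q)=0$ if and only if $\MMD_k(P,Q)=\MMD_{k^2}(P,Q)=0$.
\end{Cor}

The next proposition shows that $\gamma(M)$ is the right constant over its whole range, already for the Gaussian kernel.

\begin{Prop}\label{prop:sharp}
Let $k$ be the kernel (\ref{eq:gauss}) on an infinite-dimensional separable Hilbert space, and let $0<g<1/\sqrt2$. There are finitely supported distributions $P_L,Q_L$ with midpoints $M_L$ such that, as $L\to\infty$,
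\[
\gamma(M_L)\to g\qquad\text{and}\qquad
\frac{\MVD_k(P_L,Q_L)}{\norm{\mu_k(M_L)}\MMD_k(P_L,Q_L)}\to\sqrt8\,g .
\]
Thus (\ref{eq:main1}) cannot be improved by a factor larger than $\sqrt6$, and $1/5$ in (\ref{eq:main2}) cannot be replaced by a number larger than $\sqrt2$.
\end{Prop}

\begin{Rem}
The Gaussian kernel on a separable Hilbert space is characteristic \cite{Wynne}. If $P\ne Q$ and $\MVD_k(P,Q)=0$, then (\ref{eq:main1}) shows that $M$ has only two support points $x,y$. Since
\[
\Sigma_k\big(p\delta_x+(1-p)\delta_y\big)=p(1-p)\{k(\cdot,x)-k(\cdot,y)\}^{\otimes2},
\]
the pairs that the Gaussian MVD fails to separate are exactly $p\delta_x+(1-p)\delta_y$ and $(1-p)\delta_x+p\delta_y$, with $p\in[0,1]$ and $p\ne1/2$. These pairs have to be excluded from the consistency statement in Remark 1 of \cite{Makigusa}.
\end{Rem}

\begin{Rem}\label{rem:normal}
Let $P=N(0,I_d)$ and let $k$ be the kernel (\ref{eq:gauss}). The eigenvalues of $A_P$ are $(1-b)^db^{j_1+\dots+j_d}$ for integers $j_1,\dots,j_d\ge0$, where $b=(\sqrt{1+4\sigma}-1)/(\sqrt{1+4\sigma}+1)$; see Section 4.3 of \cite{RW}. The second eigenvalue has multiplicity $d$, so
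\[
\sqrt{1-1/d}\ \{1-(1-b^2)^d\}\ \le\ \sqrt2\,\gamma(P)\ \le\ 1-(1-b^2)^d .
\]
As $d\to\infty$, the constant $\gamma(P)$ therefore stays away from zero if and only if $\sigma\sqrt d$ does.
\end{Rem}

\subsection{Higher cumulants}\label{sec:cumulant}

For a partition $\pi$ of $\{1,\dots,r\}$, let $(X_J)_{J\in\pi}$ be independent with law $P$, and let $J(i)$ be the block containing $i$. The kernel cumulant of degree $r$ of \cite{Bonnier} is
\[
\kappa_r(P)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\;m_\pi(P),\qquad
m_\pi(P)=\Ex\Big[\bigotimes_{i=1}^rk(\cdot,X_{J(i)})\Big].
\]
Thus $\kappa_1=\mu_k$ and $\kappa_2=\Sigma_k$.

\begin{Thm}\label{thm:cumulant}
For each $r\ge2$ there are positive constants $c_r$ and $C_r$, depending only on $r$, such that under the Condition, for all $P$ and $Q$,
\[
c_r\,a_{r+1}(P)^{(r-1)(r+2)/2}\sum_{j=1}^r\MMD_{k^j}(P,Q)
\ \le\ \norm{\kappa_r(P)-\kappa_r(Q)}\ \le\ C_r\sum_{j=1}^r\MMD_{k^j}(P,Q).
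\]
\end{Thm}

When $a_{r+1}(P)>0$, the single cumulant $\kappa_r(P)$ therefore determines $\kappa_1(P),\dots,\kappa_{r-1}(P)$, with a Lipschitz bound. This has no analogue for ordinary cumulants. For the Gaussian kernel, $\kappa_r$ alone distinguishes a distribution with more than $r$ support points from every other distribution.

\subsection{Translation-invariant kernels}\label{sec:invariant}

We now drop the Condition. Let $\mathcal X=\R^d$ and
\begin{equation}\label{eq:bochner}
k(x,y)=\int e^{i\ip{s}{x-y}}\,d\Lambda(s),
\end{equation}
where $\Lambda$ is a nonzero finite symmetric measure with support $S$. Recall that $P$ satisfies Cram\'er's condition if its characteristic function obeys $\limsup_{|s|\to\infty}|\varphi_P(s)|<1$. This is the case whenever $P$ has a nonzero absolutely continuous part.

\begin{Thm}\label{thm:sumset}
Let $k$ be given by (\ref{eq:bochner}). Assume that $\Lambda$ has a density, or that $S$ is star-shaped about the origin, or that $0\notin S$. Then the following are equivalent.
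\begin{itemize}
\item[(a)] If $P$ satisfies Cram\'er's condition and $Q\ne P$ is arbitrary, then $\MVD_k(P,Q)>0$.
\item[(b)] If $P\ne Q$ both have densities, then $\MVD_k(P,Q)>0$.
\item[(c)] The set $S+S=\{s+t:s,t\in S\}$ is dense in $\R^d$.
\end{itemize}
\end{Thm}

The assumption covers every kernel for which $k(\cdot,0)$ is integrable. Property (c) is much weaker than the requirement $S=\R^d$ for the MMD. For example, split the coordinates into two nonempty groups and let $k$ be the average of Gaussian kernels in the two groups. Its MMD sees only the two marginal distributions. But $S$ is the union of two complementary subspaces, so its MVD separates all joint densities.

The structural assumptions in Corollary \ref{cor:uniform} and Theorem \ref{thm:sumset} cannot be removed.

\begin{Prop}\label{prop:limits}
There are kernels of the form (\ref{eq:bochner}) on $\R$ with the following properties.
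\begin{itemize}
\item[(i)] For one kernel, $S=\R$, and $\inf_{Q\ne P}\MVD_k(P,Q)/\MMD_k(P,Q)=0$ for some $P$ with a density.
\item[(ii)] For another, $S+S$ is dense, and $\MVD_k(P,Q)=0$ for some $P\ne Q$ with densities.
\end{itemize}
\end{Prop}

\section{Application to the two-sample test}\label{sec:test}

Let $\widehat T_{n,m}$ and $\widehat\Delta_{n,m}$ be the MVD and the MMD between the two empirical distributions. Put $N=n+m$, and let $N\to\infty$ with $n/N\to\rho\in(0,1)$. We allow the law $Q_N$ of the second sample to vary with $N$ in any way. We say that a statistic \emph{detects} the sequence $(Q_N)$ if it tends to infinity in probability.

Under $H_0$, both $N\widehat T_{n,m}^2$ and $N\widehat\Delta_{n,m}^2$ converge to weighted sums of chi-square variables \cite{Makigusa,Gretton}. When these limits are nondegenerate, detection means that the test calibrated by the limit law is consistent at every level.

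\begin{Cor}\label{cor:test}
Assume the Condition and $\theta(P)>0$. Then $N\widehat T_{n,m}^2$ detects $(Q_N)$ if and only if
\[
N\{\MMD_k(P,Q_N)^2+\MMD_{k^2}(P,Q_N)^2\}\to\infty .
\]
In particular, it detects every sequence that $N\widehat\Delta^2_{n,m}$ detects. The same holds when $\mathcal X$, $k$ and $P$ also vary with $N$, provided that $\theta(P)$ stays away from zero.
\end{Cor}

The MVD test thus detects the same sequences as the MMD test with kernel $k+k^2$. Whether this improves on the kernel $k$ depends on $k$.

For the Laplace kernel $\exp(-\sigma\norm{x-y})$ on $\R^d$ there is no improvement. Its spectral density is a multiple, depending only on $d$, of $\sigma(\sigma^2+|s|^2)^{-(d+1)/2}$. Hence $\MMD_{k^2}\le\sqrt2\,\MMD_k$, and the two statistics detect the same sequences.

For the Gaussian kernel the improvement can be polynomial. Fix $d$ and $\sigma$, and let $P=N(0,I_d)$ and $dQ=(1+\sin\omega x_1)\,dP$. Integrating $|\varphi_P-\varphi_Q|^2$ against $\Lambda=N(0,2\sigma I_d)$ gives
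\[
\MMD_k(P,Q)^2=\tfrac12(1+4\sigma)^{-d/2}\big\{e^{-\omega^2/(1+4\sigma)}-e^{-\omega^2}\big\}.
\]
The formula for $k^2$ has $2\sigma$ in place of $\sigma$. Let $\omega=\omega_N\to\infty$. The MMD statistic detects this sequence exactly when $Ne^{-\omega^2/(1+4\sigma)}\to\infty$. The MVD statistic detects it exactly when $Ne^{-\omega^2/(1+8\sigma)}\to\infty$. The required sample size is thus raised to the power $(1+4\sigma)/(1+8\sigma)<1$.

\section{Conclusion}\label{sec:conclusion}

In Section \ref{sec:variance} we showed that, for a square kernel, the MVD is equivalent to the MMDs of $k$ and $k^2$ taken together, and we found the best constant up to an absolute factor. In Section \ref{sec:cumulant} we proved the corresponding equivalence for each single kernel cumulant. In Section \ref{sec:invariant} we showed that the sumset of the spectral support plays the role for the MVD that the support plays for the MMD. Section \ref{sec:test} described the alternatives that the MVD test detects.

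We do not know the optimal exponent in Theorem \ref{thm:cumulant} for $r\ge3$, or the exact criterion in Theorem \ref{thm:sumset} for an arbitrary singular spectral measure. Corollary \ref{cor:test} compares rates of detection and not exact powers. It makes no claim when $\theta(P)\to0$, which happens in high dimension with wide kernels by Remark \ref{rem:normal}.

\section{Proofs}\label{sec:proofs}

Let $E$ be a separable real Hilbert space. We identify $E\otimes E$ with the Hilbert--Schmidt operators on $E$. Let $\Pi_q$ be the orthogonal projection of $E^{\otimes q}$ onto the antisymmetric tensors, and put $\wedge^qA=\Pi_qA^{\otimes q}\Pi_q$. In an orthonormal basis, the entries of $\wedge^qA$ are the $q\times q$ minors of $A$.

\begin{lemm}\label{lem:quadratic}
Let $A$ be a positive Hilbert--Schmidt operator on $E$ with eigenvalues $a_1\ge a_2\ge\cdots$, and let $\theta^2=\sum_{2\le i<j}a_i^2a_j^2$. For every symmetric $U\in E^{\otimes2}$ and every fully symmetric $Z\in E^{\otimes4}$,
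\[
\norm{A}\,\norm{Z-U\otimes A-A\otimes U}\ \ge\ \frac2{\sqrt3}\,\theta\norm{U}.
\]
\end{lemm}

\begin{lemm}\label{lem:wedge}
Let $q\ge2$. Let $A$ be a positive operator on $E$ with $\norm A\le1$ whose $(q+1)$th eigenvalue is at least $a>0$. There is a constant $K_q$, depending only on $q$, such that:
\begin{itemize}
\item[(i)] $a^q\norm{A-B}\le K_q\norm{\wedge^qA-\wedge^qB}$ for every positive $B$ with $\norm B\le1$;
\item[(ii)] $a^q\norm{U}\le K_q\norm{\Pi_q(U\otimes A^{\otimes(q-1)})\Pi_q}$ for every symmetric $U\in E^{\otimes2}$.
\end{itemize}
\end{lemm}

\begin{lemm}\label{lem:three}
Let $k$ be given by (\ref{eq:bochner}). Suppose that $P$ satisfies Cram\'er's condition and that $\MVD_k(P,Q)=0$. Let $u\in S\setminus\{0\}$ be a limit of sums $s_j+t_j$, where $s_j,t_j\in S$ stay away from the origin. Then $\varphi_P(u)=\varphi_Q(u)$.
\end{lemm}

Under the Condition we take $E=H(\ell)$ and $\psi(x)=\ell(\cdot,x)$. Since $\ip{\psi(x)^{\otimes2}}{\psi(y)^{\otimes2}}=k(x,y)$, the map $k(\cdot,x)\mapsto\psi(x)^{\otimes2}$ extends to a linear isometry of $H(k)$ into $E^{\otimes2}$. We use it to regard $H(k)^{\otimes r}$ as a subspace of $E^{\otimes2r}$. Then
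\begin{equation}\label{eq:lift}
\mu_k(P)=A_P,\qquad \MMD_{k^j}(P,Q)=\norm{Z_j},\qquad Z_j=\int\psi(x)^{\otimes2j}\,d(P-Q)(x),
\end{equation}
and each $Z_j$ is fully symmetric.

For a kernel of the form (\ref{eq:bochner}), put $C_P(s,t)=\varphi_P(s+t)-\varphi_P(s)\varphi_P(t)$. This is the Fourier transform of the law of $(X,X)$ minus $P\otimes P$. The embedding of that signed measure by the product kernel $k\otimes k$ is $\Sigma_k(P)$. Therefore
\begin{equation}\label{eq:fourier}
\MVD_k(P,Q)^2=\iint|C_P(s,t)-C_Q(s,t)|^2\,d\Lambda(s)\,d\Lambda(t).
\end{equation}
By continuity, the MVD vanishes if and only if $C_P=C_Q$ on $S\times S$. With $\eta=\varphi_P-\varphi_Q$ and $M=(P+Q)/2$, we have
\begin{equation}\label{eq:difference}
C_P(s,t)-C_Q(s,t)=\eta(s+t)-\eta(s)\varphi_M(t)-\varphi_M(s)\eta(t).
\end{equation}

\subsection{Proof of Lemma \ref{lem:quadratic}}

Work in an orthonormal eigenbasis of $A$, and write $a_i$ for the eigenvalue of the basis vector with index $i$, zero eigenvalues included. Put $W_{ijpq}=U_{ij}A_{pq}+A_{ij}U_{pq}$. This tensor is unchanged by swapping $i$ with $j$, $p$ with $q$, or the pair $(i,j)$ with $(p,q)$. Its orthogonal projection onto the fully symmetric tensors is therefore $(W+W'+W'')/3$, where $W'_{ijpq}=W_{ipjq}$ and $W''_{ijpq}=W_{iqjp}$. Expanding the sums gives
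\[
\norm W^2=2\norm U^2\norm A^2+2\ip UA^2,\qquad
\ip W{W'}=\ip W{W''}=4\tr(U^2A^2).
\]
Since $Z$ is fully symmetric,
\begin{equation}\label{eq:distance}
\norm{Z-W}^2\ \ge\ \norm W^2-\tfrac13\ip W{W+W'+W''}=\tfrac43\,D,
\end{equation}
where $D=\norm U^2\norm A^2+\ip UA^2-2\tr(U^2A^2)$. With $u_i=U_{ii}$,
\begin{equation}\label{eq:D}
D=\sum_{i\ne j}U_{ij}^2\big(\norm A^2-a_i^2-a_j^2\big)+\sum_{\{i,j\}}(u_ia_j+u_ja_i)^2 ,
\end{equation}
where the last sum is over unordered pairs of distinct indices. It remains to show that $\norm A^2D\ge\theta^2\norm U^2$.

In the first sum of (\ref{eq:D}), each bracket is at least $\norm A^2-a_1^2-a_2^2$. By the definition of $\theta$, we have $\theta^2\le\norm A^2(\norm A^2-a_1^2-a_2^2)$. So $\norm A^2$ times the first sum is at least $\theta^2\sum_{i\ne j}U_{ij}^2$.

For the second sum, take distinct indices $i,j,p$ and put $x=u_ia_ja_p$, $y=u_ja_ia_p$ and $z=u_pa_ia_j$. Then
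\[
(x+y)^2+(y+z)^2+(z+x)^2=x^2+y^2+z^2+(x+y+z)^2\ \ge\ x^2+y^2+z^2,
\]
and $x+y=a_p(u_ia_j+u_ja_i)$. Summing over all unordered triples gives
\[
\norm A^2\sum_{\{i,j\}}(u_ia_j+u_ja_i)^2\ \ge\ \sum_iu_i^2\sum_{\{j,p\}\not\ni i}a_j^2a_p^2\ \ge\ \theta^2\sum_iu_i^2 .
\]
The last step holds because the inner sum is smallest when the omitted eigenvalue is the largest one. Adding the two bounds and using (\ref{eq:distance}) proves the lemma.\qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:uniform}}

Put $U=A_P-A_Q$. Since $A_P=A_M+U/2$ and $A_Q=A_M-U/2$, (\ref{eq:lift}) gives
\begin{equation}\label{eq:midpoint}
\Sigma_k(P)-\Sigma_k(Q)=Z_2-U\otimes A_M-A_M\otimes U .
\end{equation}
Here $\norm U=\MMD_k$ and $\norm{A_M}=\norm{\mu_k(M)}$. Lemma \ref{lem:quadratic} with $A=A_M$ gives (\ref{eq:main1}), the case $A_M=0$ being trivial.

The triangle inequality in (\ref{eq:midpoint}) gives
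\begin{equation}\label{eq:triangle}
|\MVD_k-\MMD_{k^2}|\le2\norm{\mu_k(M)}\MMD_k .
\end{equation}
Hence $\MVD_k\le R\le\MVD_k+4\norm{\mu_k(M)}\MMD_k$. By (\ref{eq:main1}),
\[
\gamma(M)R\le\{\gamma(M)+2\sqrt3\}\MVD_k\le5\,\MVD_k,
\]
which proves (\ref{eq:main2}).

For the corollary, note that $A_M-A_P/2$ is positive. The min-max principle gives $a_i(M)\ge a_i(P)/2$ for all $i$, so $\theta(M)\ge\theta(P)/4$. Since $\norm{\mu_k(M)}\le1$, inequality (\ref{eq:main1}) yields $\theta(P)\MMD_k\le2\sqrt3\,\MVD_k$. By (\ref{eq:triangle}),
\[
\theta(P)(\MMD_k+\MMD_{k^2})\le\theta(P)(3\,\MMD_k+\MVD_k)\le(6\sqrt3+1)\MVD_k\le12\,\MVD_k .
\]
The upper bound in (\ref{eq:intro}) follows from $\MVD_k\le R$.\qed

\subsection{Proof of Proposition \ref{prop:sharp}}

Formula (\ref{eq:theta}) defines $\gamma$ for any finite list of positive numbers, continuously and invariantly under scaling. Its value tends to $0$ when one entry dominates, and to $1/\sqrt2$ along longer and longer constant lists. So there is a probability vector $p_1\ge\dots\ge p_J>0$ for which it equals $g$.

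We first solve the problem on the finite set $\Omega=\{1,\dots,J\}\times\{1/4,1/2,3/4\}$. Let $k_0((i,t),(i',t'))$ equal $tt'$ if $i=i'$ and $0$ otherwise, and let $\ell_0=\sqrt{k_0}$. Give the point $(i,t)$ the mass $M_0(i,t)=p_i/3$. Then $A_{M_0}$ has eigenvalues $a_i=p_i/2$, so $\gamma(M_0)=g$.

Put $u=\varepsilon(a_1,-a_2,\dots,-a_J)$. Solving a Vandermonde system for each $i$, choose a signed measure $\nu$ on $\Omega$ with
\[
\sum_t\nu(i,t)=0,\qquad\sum_tt\,\nu(i,t)=u_i,\qquad\sum_tt^2\nu(i,t)=2a_iu_i .
\]
For small $\varepsilon>0$, both $P_0=M_0+\nu/2$ and $Q_0=M_0-\nu/2$ are distributions. A feature vector of $(i,t)$ for $k_0$ is $t$ times the $i$th unit vector of $\R^J$. The difference of the two covariance matrices then has zero diagonal and off-diagonal entries $-(u_ia_j+u_ja_i)$. These vanish if $i$ or $j$ is $1$, and equal $2\varepsilon a_ia_j$ otherwise. Hence
\[
\MVD_{k_0}(P_0,Q_0)=\sqrt8\,\varepsilon\,\theta(M_0),\qquad
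\MMD_{k_0}(P_0,Q_0)=\varepsilon\norm{\mu_{k_0}(M_0)},
\]
and the ratio in the proposition is $\sqrt8\,g$.

Now take orthonormal vectors $e_1,\dots,e_J,f_1,\dots,f_L$ in the Hilbert space, and define $r_t>0$ by $\exp(-\sigma r_t^2)=t$. Obtain $P_L$ and $Q_L$ from $P_0$ and $Q_0$ by replacing $(i,t)$ with $Le_i+r_tf_h$, where $h$ is uniform on $\{1,\dots,L\}$. Two independent observations have different indices $h$ with probability $1-1/L$. In that case their kernel value is $tt'$ if $i=i'$, and at most $\exp(-2\sigma L^2)$ otherwise.

The quantities $\MVD_k^2$, $\MMD_k^2$ and $\tr(A_M^q)$ for $q\ge2$ are expectations of polynomials in the values of $\ell=\sqrt k$ between independent observations. They therefore converge to their values on $\Omega$. The bounds $a_1^q\le\tr(A_M^q)\le a_1^{q-2}$, with $q$ large, show that $a_1(M_L)$ converges to $a_1(M_0)$. Finally,
\[
2\theta(M)^2=\{\tr(A_M^2)-a_1(M)^2\}^2-\{\tr(A_M^4)-a_1(M)^4\},
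\]
so $\gamma(M_L)\to g$. The last claim of the proposition follows from $R\ge2\norm{\mu_k(M)}\MMD_k$.\qed

\subsection{Proof of Lemma \ref{lem:wedge}}

Let $e_1,\dots,e_{q+1}$ be orthonormal eigenvectors of $A$ with eigenvalues $a_1,\dots,a_{q+1}\in[a,1]$, and let $F$ be their span. Implied constants below depend only on $q$. We first prove the following claim.

\emph{There is $\varepsilon_q>0$ such that, if $B\in E^{\otimes2}$ is symmetric, its compression to $F$ is positive, and $\varepsilon:=a^{-q}\norm{\wedge^qA-\wedge^qB}\le\varepsilon_q$, then $\norm{A-B}=O(\varepsilon)$.}

Let $L$ multiply $e_i$ by $a_i^{-1/2}$ and act as the identity on $F^\perp$. The operator norms of $L$ and $L^{-1}$ are at most $a^{-1/2}$ and $1$. Hence
\[
\norm{\wedge^q(LAL)-\wedge^q(LBL)}\le\varepsilon,\qquad\norm{A-B}\le\norm{LAL-LBL}.
\]
Replacing $A$ and $B$ by $LAL$ and $LBL$, we may assume that on $F\oplus F^\perp$
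\[
A=\begin{pmatrix}I&0\\0&A'\end{pmatrix},\qquad
B=\begin{pmatrix}B_0&Y^*\\Y&B'\end{pmatrix},\qquad
\norm{A'}\le1,\qquad\norm{\wedge^qA-\wedge^qB}\le\varepsilon .
\]

Let $b_1,\dots,b_{q+1}\ge0$ be the eigenvalues of $B_0$. The compression of $\wedge^qB$ to the antisymmetric tensors over $F$ is $\wedge^qB_0$. Its eigenvalues $\prod_{j\ne i}b_j$ are therefore within $\varepsilon$ of $1$. Their product is $(\prod_jb_j)^q$, so $\prod_jb_j=1+O(\varepsilon)$. Dividing, we get $b_i=1+O(\varepsilon)$ for each $i$. Thus $B_0=I+O(\varepsilon)$.

Let $J\subset\{1,\dots,q+1\}$ have $q-1$ elements. Consider the minors whose row set and column set both contain $J$. By the Schur complement formula, those of $B$ form the operator
\[
B^{(J)}=\det(B_{JJ})\,\big(B-B_{\cdot J}B_{JJ}^{-1}B_{J\cdot}\big)
\]
on the orthogonal complement of $\{e_i:i\in J\}$. Those of $A$ form the restriction of $A$ to that subspace. The two operators differ by at most $\varepsilon$ in norm.

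Apply them to $e_j$ with $j\le q+1$ and $j\notin J$, and project onto $F^\perp$. Writing $Y_J$ for the columns of $Y$ indexed by $J$, we get
\[
\det(B_{JJ})\norm{Ye_j-Y_JB_{JJ}^{-1}B_{Jj}}\le\varepsilon .
\]
Since $B_{JJ}=I+O(\varepsilon)$ and $B_{Jj}=O(\varepsilon)$, this gives $\norm{Ye_j}=O(\varepsilon)(1+\norm Y)$. Every $j$ lies outside some $J$, so $\norm Y=O(\varepsilon)$ if $\varepsilon_q$ is small. Compressing the two operators to $F^\perp$ now gives
\[
\norm{\det(B_{JJ})\,(B'-Y_JB_{JJ}^{-1}Y_J^*)-A'}\le\varepsilon .
\]
As $\norm{A'}\le1$, it follows that $\norm{B'-A'}=O(\varepsilon)$. This proves the claim.

Part (i) follows from the claim if $\varepsilon\le\varepsilon_q$, and from $\norm{A-B}\le2$ otherwise. For (ii), apply the claim to $B=A+tU$ with small $t>0$. Then divide by $t$ and let $t\to0$, using
\[
\wedge^q(A+tU)-\wedge^qA=tq\,\Pi_q(U\otimes A^{\otimes(q-1)})\Pi_q+o(t).
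\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:cumulant}}

Write $\delta_j=\MMD_{k^j}(P,Q)$, $D=\norm{\kappa_r(P)-\kappa_r(Q)}$ and $a=a_{r+1}(P)$. The letter $C$ denotes constants depending only on $r$.

Up to the order of its factors, $m_\pi(P)$ is the tensor product over $J\in\pi$ of the moments $\Ex[k(\cdot,X)^{\otimes|J|}]$, each of norm at most one. Replacing $P$ by $Q$ one block at a time gives
\begin{equation}\label{eq:telescope}
\norm{m_\pi(P)-m_\pi(Q)}\le\sum_{J\in\pi}\delta_{|J|}.
\end{equation}
This proves the upper bound.

For the lower bound we may assume $a>0$. In $E^{\otimes2r}$, each position $i\in\{1,\dots,r\}$ has a left and a right factor. In the tensor whose expectation is $m_\pi(P)$, both are equal to $\psi(X_{J(i)})$. Suppose that we antisymmetrize the left factors, or the right factors, over a set of positions. Then $m_\pi(P)$ is annihilated as soon as one block of $\pi$ contains two positions of that set. The same is true of $m_\pi(Q)$.

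First antisymmetrize all left factors and all right factors. This is an orthogonal projection, and only the partition into singletons survives. Hence $(r-1)!\norm{\wedge^rA_P-\wedge^rA_Q}\le D$. Lemma \ref{lem:wedge}(i) gives
\begin{equation}\label{eq:step1}
\delta_1\le Ca^{-r}D .
\end{equation}

Next let $2\le j\le r-1$ and $T=\{j+1,\dots,r\}$. Let $\Pi$ be the orthogonal projection that antisymmetrizes the left factors over $\{1\}\cup T$ and the right factors over $\{2\}\cup T$. In a surviving partition, a block that meets $T$ contains exactly one element of $T$ and contains neither $1$ nor $2$. It thus has at most $j-1$ elements. Consequently the only surviving partition with a block of size at least $j$ is
\[
\pi_j=\{\{1,\dots,j\},\{j+1\},\dots,\{r\}\}.
\]
Its coefficient in $\kappa_r$ is a nonzero integer, and
\[
\norm{m_{\pi_j}(P)-m_{\pi_j}(Q)-Z_j\otimes A_P^{\otimes(r-j)}}\le(r-j)\,\delta_1 .
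\]
Bounding the other surviving partitions by (\ref{eq:telescope}), we obtain
\begin{equation}\label{eq:hook}
\norm{\Pi\big(Z_j\otimes A_P^{\otimes(r-j)}\big)}\le C(D+\delta_1+\dots+\delta_{j-1}).
\end{equation}

The projection $\Pi$ involves only two of the $2j$ factors of $Z_j$. Expand the other $2j-2$ factors in an orthonormal basis $(f_\alpha)$ of $E^{\otimes(2j-2)}$, so that $Z_j=\sum_\alpha U_\alpha\otimes f_\alpha$. Each $U_\alpha\in E^{\otimes2}$ is symmetric because $Z_j$ is fully symmetric, and $\sum_\alpha\norm{U_\alpha}^2=\delta_j^2$. With $q=r-j+1$, the square of the left side of (\ref{eq:hook}) equals
\[
\sum_\alpha\norm{\Pi_q\big(U_\alpha\otimes A_P^{\otimes(q-1)}\big)\Pi_q}^2 .
\]
Lemma \ref{lem:wedge}(ii), applied to each term, gives
\begin{equation}\label{eq:stepj}
\delta_j\le Ca^{-(r-j+1)}(D+\delta_1+\dots+\delta_{j-1}),\qquad2\le j\le r-1 .
\end{equation}

Finally, the partition with one block has coefficient $1$, so (\ref{eq:telescope}) gives $\delta_r\le D+C(\delta_1+\dots+\delta_{r-1})$. Combine this with (\ref{eq:step1}) and (\ref{eq:stepj}), and use $a\le1$. The result is $\delta_1+\dots+\delta_r\le Ca^{-e}D$ with $e=r+(r-1)+\dots+2=(r-1)(r+2)/2$.\qed

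\subsection{Proof of Lemma \ref{lem:three}}

Write $e_s(x)=e^{i\ip sx}$. For each $j$, let $(\xi_0,\xi_1,\xi_2)=(0,s_j,s_j+t_j)$. Let $G_j=(\varphi_P(\xi_a-\xi_b))_{a,b}$ be the Gram matrix of $e_{\xi_0},e_{\xi_1},e_{\xi_2}$ in $L^2(P)$, and define $G_j'$ likewise from $Q$.

In any $2\times2$ minor of a $3\times3$ matrix, the row set and the column set share an index $a$. Since the diagonal entries are $1$, each minor of $G_j$ has the form $\pm C_P(\xi_b-\xi_a,\xi_a-\xi_c)$ with $b,c\ne a$. Both arguments lie in $\{\pm s_j,\pm t_j,\pm(s_j+t_j)\}$, so their distance from $S$ tends to zero. The function $C_P-C_Q$ is uniformly continuous and vanishes on $S\times S$. Hence the adjugate matrices satisfy $\adj G_j-\adj G_j'\to0$. Along a subsequence, $G_j\to G$ and $G_j'\to G'$, where $G$ and $G'$ are positive semidefinite and $\adj G=\adj G'$.

We show that $G$ is invertible. If $|\varphi_P(s)|=1$, then the same holds at all integer multiples of $s$. Cram\'er's condition and continuity therefore give
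\begin{equation}\label{eq:cramer}
\sup_{|s|\ge\delta}|\varphi_P(s)|<1\qquad\text{for every }\delta>0 .
\end{equation}
Suppose that $G$ is singular. Then $c_0+c_1e_{s_j}+c_2e_u\to0$ in $L^2(P)$ for some nonzero $(c_0,c_1,c_2)$. Taking moduli gives $|c_0+c_2e_u(X)|=|c_1|$ almost surely. There are three cases.
\begin{itemize}
\item If $c_2=0$, then $|c_0|=|c_1|>0$ and $|\varphi_P(s_j)|\to1$. This contradicts (\ref{eq:cramer}).
\item If $c_0=0$, then $|\varphi_P(u-s_j)|\to1$, so $|\varphi_P(t_j)|\to1$. This contradicts (\ref{eq:cramer}).
\item If $c_0c_2\ne0$, then $e_u(X)$ takes at most two values $z_1,z_2$. Along integers $h\to\infty$ with $(z_1/z_2)^h\to1$ we have $|\varphi_P(hu)|\to1$, again a contradiction.
\end{itemize}

So $\det G>0$. Taking determinants in $\adj G=\adj G'$ gives $(\det G)^2=(\det G')^2$. Since $\det G'\ge0$, the determinants are equal, and hence $G=G'$. The entry $(2,0)$ gives $\varphi_P(u)=\varphi_Q(u)$.\qed

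\subsection{Proof of Theorem \ref{thm:sumset}}

By the Riemann--Lebesgue lemma, (a) implies (b).

Suppose that (c) fails. Choose $u$ and $\varepsilon>0$ such that $u$, and hence $-u$, has distance more than $2\varepsilon$ from $S+S$. Since $0\in S+S$, we have $|u|>2\varepsilon$. Let $M$ be a law with a density whose characteristic function vanishes for $|s|>\varepsilon$, such as a product of rescaled Fej\'er laws. Then
\[
dP=(1+\cos\ip ux)\,dM,\qquad dQ=(1-\cos\ip ux)\,dM
\]
are distinct distributions with densities, and $\eta(s)=\varphi_M(s-u)+\varphi_M(s+u)$. If any term on the right of (\ref{eq:difference}) is nonzero, then $s+t$ is within $2\varepsilon$ of $u$ or of $-u$. This is impossible for $s,t\in S$. So $\MVD_k(P,Q)=0$, and (b) fails.

Now assume (c). Let $P$ satisfy Cram\'er's condition, and let $\MVD_k(P,Q)=0$. Let $S^*$ be the set of points $u$ to which Lemma \ref{lem:three} applies. We check that $S^*$ is dense in $S$.

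If $0\notin S$, then the closed set $S$ stays away from the origin, and (c) gives $S^*=S$. If $S$ is star-shaped, then $u=u/2+u/2$ gives $S^*=S\setminus\{0\}$. This set is dense in $S$ because $S\ne\{0\}$ by (c).

In the remaining case, $\Lambda$ has a density and $0\in S$. The origin is then not isolated in $S$. Let $O$ be a bounded open set that meets $S$. The set $V=O\cap S$ has positive Lebesgue measure. By continuity of translation in $L^1$, so does $V\cap(V+t)$ for some small $t\in S\setminus\{0\}$. Any $u\in V\cap(V+t)$ other than $0$ and $t$ satisfies $u=(u-t)+t$ with both summands in $S\setminus\{0\}$. Thus $O$ meets $S^*$.

By Lemma \ref{lem:three} and continuity, $\eta=0$ on $S$. Then (\ref{eq:difference}) gives $\eta=0$ on $S+S$, and (c) gives $\eta=0$ everywhere. Hence $P=Q$, which proves (a).\qed

\subsection{Proof of Proposition \ref{prop:limits}}

Let $F$ be the Fej\'er law on $\R$. It has a density, and $\varphi_F(t)=\max(1-|t|,0)$.

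(i) Take
\[
\Lambda=\tfrac12N(0,1)+\sum_{i\ge1}2^{-i-2}(\delta_{4^i}+\delta_{-4^i}).
\]
Let $P=F$, $L=4^j$ and $dQ=(1+\cos Lx)\,dF$. Then $\eta(s)=-\{\varphi_F(s-L)+\varphi_F(s+L)\}/2$ and $\varphi_M=\varphi_F-\eta/2$. The atoms at $\pm L$ give $\MMD_k^2\ge2^{-j-3}$.

Let $s$ and $t$ lie in $[-L/4,L/4]\cup\{\pm4^i:i\ge1\}$, with $|s|\ge|t|$. If $|s|\le L/4$, then $\eta$ vanishes at $s$, $t$ and $s+t$. If $|s|\ge4L$, then $\eta(s)=\varphi_M(s)=\eta(s+t)=0$. If $|s|=L$ and $|t|\le L/4$, then $\eta(t)=0$ and $\eta(s+t)=\eta(s)\varphi_M(t)$. So (\ref{eq:difference}) vanishes for these pairs unless $|s|=|t|=L$. The integrand in (\ref{eq:fourier}) is bounded, and $N(0,1)$ has mass $O(4^{-j})$ outside $[-L/4,L/4]$. Hence $\MVD_k^2=O(4^{-j})$, and the ratio tends to zero as $j\to\infty$.

(ii) Let $(v_j)$ be a dense sequence in $[0,4]\cup[6,\infty)$. Put $L_1=11$ and $L_{j+1}=L_j+v_j+6$. Take a symmetric probability measure $\Lambda$ with support
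\[
S=[-1,1]\cup\{\pm5\}\cup\{\pm L_j,\ \pm(L_j+v_j):j\ge1\}.
\]
The symmetric set $S+S$ contains $[4,6]$ and every $v_j$, so it is dense.

Let $dP=(1+\cos5x)\,dF$ and $dQ=(1-\cos5x)\,dF$. Then $M=F$ and $\eta(s)=\varphi_F(s-5)+\varphi_F(s+5)$. For $s,t\in S$ with $|s|\ge|t|$, all three terms of (\ref{eq:difference}) vanish unless $s=\pm5$ and $|t|<1$. In that case $\eta(t)=0$ and $\eta(s+t)=\varphi_F(t)=\eta(s)\varphi_M(t)$. Thus $\MVD_k(P,Q)=0$.\qed

\subsection{Proof of Corollary \ref{cor:test}}

Let $\widehat P$ be the empirical distribution of the first sample. The vectors $k(\cdot,X)$ and $k(\cdot,X)^{\otimes2}$ have norm at most one, so their sample means have expected error at most $n^{-1/2}$ in norm. Also
\[
\|\mu_k(\widehat P)^{\otimes2}-\mu_k(P)^{\otimes2}\|\le2\,\|\mu_k(\widehat P)-\mu_k(P)\| .
\]
The same bounds hold for the second sample. Therefore
\begin{align*}
\Ex\big|\widehat T_{n,m}-\MVD_k(P,Q_N)\big|&\le3\,(n^{-1/2}+m^{-1/2}),\\
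\Ex\big|\widehat\Delta_{n,m}-\MMD_k(P,Q_N)\big|&\le n^{-1/2}+m^{-1/2}.
\end{align*}
These bounds are $O(N^{-1/2})$, uniformly in $\mathcal X$, $k$, $P$ and $Q_N$. Hence $N\widehat T_{n,m}^2$ detects $(Q_N)$ if and only if $N\,\MVD_k(P,Q_N)^2\to\infty$. Likewise, $N\widehat\Delta_{n,m}^2$ detects it if and only if $N\,\MMD_k(P,Q_N)^2\to\infty$. Corollary \ref{cor:uniform} completes the proof.\qed

\end{document}
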